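# Estimating Optimal Policy Value without Knowing the Context Distribution: Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear contextual bandit, learning an $\epsilon$-optimal policy takes order $d/\epsilon^2$ rounds. The optimal value $V^*$ can be estimated faster if the contexts are Gaussian or their higher moments are known. We study unknown sub-Gaussian contexts. For a fixed number of actions, we determine the minimax error for every budget of rewards and unlabeled contexts, up to one logarithmic factor. With no side information, the sample complexity at small $\epsilon$ is $\widetilde\Theta(d/\epsilon+\sqrt d/\epsilon^2)$, so estimating $V^*$ is polynomially easier than learning a policy. Unlabeled contexts reduce the number of rewards to $\Theta(\sqrt d/\epsilon^2)$. Known covariances do not: at constant accuracy they give sample complexity $d^{1-\Theta(\epsilon^2)}$. Finally, assuming worst-case lattice problems are hard for quantum algorithms, no polynomial-time estimator improves on the plug-in error by any power of $d$.

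## 1 Introduction

Before paying to learn a policy, the designer of a contextual bandit would like to know how well the best policy performs. A low value suggests changing the features or the actions. This information is most useful when it costs much less than the policy itself.

Kong, Valiant and Brunskill [KVB20] showed that order $\sqrt d/\epsilon^2$ rewards suffice when the contexts are Gaussian with known covariance. Lee, Kong, Pacchiano, Muthukumar and Brunskill [LKPMB23] kept the factor $\sqrt d$ for sub-Gaussian contexts with bounded mean rewards. Their estimator needs exact context moments up to order $\Theta(1/\epsilon)$, and it uses $2^{O(1/\epsilon)}\sqrt d$ rewards. They conjectured that the exponential factor is necessary, and asked what happens when no unlabeled data are available to supply such quantities.

Both results rely on detailed knowledge of the contexts, which a bandit learner usually lacks. So the basic question remains: *can $V^*$ be estimated faster than a policy can be learned when the context distribution is unknown?* We show that the answer is yes statistically, and no for polynomial-time algorithms under a standard hardness assumption.

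### 1.1 Contributions

Suppose the learner sees $N$ contexts, of which $n\le N$ come with a reward. Put
$$q_n=\min\{1,d^{1/4}/\sqrt n\},\qquad r_n=\min\{1,\sqrt{d/n}\}.$$
Policy learning has error $r_n$. In this summary the number of actions is fixed.

Our main result (Theorems 1 and 2) is that the minimax error of $V^*$ estimation is
$$q_n+r_n\,r_N,$$
up to a factor $\log d$ in the second term. For $n\le d^{0.99}$ the bounds match up to constants. An unknown context distribution therefore costs only the product of two learning errors. Taking $N=n$ gives the sample complexity $d/\epsilon+\sqrt d/\epsilon^2$. At $\epsilon=d^{-1/2}$ this is $d^{3/2}$, against $d^2$ for learning a policy.

Second, we identify the side information needed for $\sqrt d$ rewards to suffice. With $O(d/\epsilon^2)$ unlabeled contexts, $O(\sqrt d/\epsilon^2)$ rewards are enough, so the exponential factor in [LKPMB23] disappears. With exact covariances and no unlabeled contexts, the sample complexity is $d^{1-\Theta(\epsilon^2)}$ (Theorem 3), so no bound of the form $f(\epsilon)\sqrt d$ holds.

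Third, we prove a computational barrier (Theorem 4). Under the lattice assumption, polynomial-time estimators cannot reach error $d^{-\alpha}r_n$ for any $\alpha>0$, even with polynomially many unlabeled contexts.

### 1.2 Related Work

Sublinear value estimation builds on the learnability estimators of Kong and Valiant [KV18]. For Gaussian contexts with unknown covariance, [KVB20] use order $d/\epsilon^4$ unlabeled contexts and leave the full trade-off aside. In causal inference, root-$n$ estimators of the optimal value use margin conditions and fast nuisance estimation [LvdL16, WCAS25]. We assume no margin condition. Koch et al. [KCBK26] separate value estimation from policy learning in a Gaussian sequence model.

Our upper bound follows the approach of smoothing a functional and estimating the smoothed version without bias [LNS99, CL11]. It uses moment tensors as in [LKPMB23], a Poisson variance identity (a case of the isometry in [LP11]), and minimum distance estimation [Yat85]. The product rate comes from fitting a sub-Gaussian surrogate only to the increments of the value near a pilot estimate.

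Our lower bounds use hidden-direction moment matching [DKS17], localized Hermite kernels [PX08], and the detection bound for regression [ITV10]. Moment matching was suggested for this problem in [LKPMB23]. The new difficulty is that adaptively collected rewards partly reveal the hidden direction. The computational result starts from continuous LWE and the rejection sampling idea of [BRST21]. It splits Gaussian noise as in [BD20].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For a random variable, $\|Z\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\|Z\|_{L^p}$. For a random vector, we take the supremum over unit projections.

**Setting.** There are $K\ge2$ actions. A context is a matrix $\Phi\in\mathbb R^{K\times d}$ with rows $\phi_1,\dots,\phi_K$, drawn from an unknown law $P$. Action $a$ has reward $y_a=\langle\phi_a,\theta\rangle+\eta_a$, where $\mathbb E[\eta_a\mid\Phi]=0$. Rounds are i.i.d. For any law $Q$, define
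$$F_Q(v)=\mathbb E_Q\max_a\langle\phi_a,v\rangle,\qquad\text{so that}\qquad V^*=F_P(\theta).$$

**Assumption 1.** For all $a$, $\|\phi_a\|_{\psi_2}\le\tau$ and $\|\eta_a\|_{\psi_2}\le\sigma$. Also $\|\theta\|\le1$ and $\Sigma:=\frac1K\sum_a\mathbb E\phi_a\phi_a^\top\succeq\rho I$.

This is the basic model of [LKPMB23], without known covariances and without the bounded mean rewards that their moment estimator requires. We fix known constants $\tau\ge2$, $\sigma\ge1$ and $0<\rho\le1/3$. The positive constants $c,C,C_0,\dots$ depend only on these.

The learner receives $N-n$ unlabeled contexts and plays $n$ rounds adaptively. The minimax error $\mathcal E(n,N)$ is the infimum of those $\epsilon$ for which some learner has $|\hat V-V^*|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumption 1.

Let $\mathcal Q$ be the set of laws of $\Phi$ with $\max_a\|\phi_a\|_{\psi_2}\le\tau$. For $Q\in\mathcal Q$, the sub-Gaussian maximal inequality gives
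$$\big\|\,\|\Phi v\|_\infty\big\|_{\psi_2}\le C\sqrt{\log K}\,\|v\|.\tag{1}$$
In particular, $F_Q$ is $C\sqrt{\log K}$-Lipschitz.

## 3 Information-Theoretic Results

### 3.1 Hardness Results

We first record the benchmark. Proofs for this subsection are in Appendix A.

**Proposition 3.1.** For large $d$, no learner outputs a $c\,r_n$-optimal policy with probability $2/3$ on every instance, whatever the value of $N$.

Define $\ell=\log(2+d)/\log(2+d/n)$. It lies between $1$ and $\log_2(2+d)$, and it is bounded when $n\le d^{0.99}$.

**Theorem 1.** For all $d$, $K$ and $n\le N$,
$$\mathcal E(n,N)\ \ge\ c\left(q_n+\frac{r_nr_N}{\ell}\right).$$
If the learner is also told all moments of $\Phi$ up to order $k_0$, the bound holds with $\max\{\ell,k_0\}$ in place of $\ell$.

In the hard instances, each action's features are exactly $\mathcal N(0,I_d)$, and the noise is Gaussian and independent of the context. The second term comes entirely from the dependence between two actions' features along the direction of $\theta$.

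### 3.2 A Surrogate-Based Estimator

The estimator combines two observations. First, if $Q$ is known and sub-Gaussian, a smoothed version of $F_Q$ has derivative tensors with small Frobenius norm. Its whole Taylor series can then be estimated without bias, with error of order $q_n$. The empirical law is not sub-Gaussian with a bounded constant, so we replace it by a surrogate in $\mathcal Q$.

Second, the surrogate only has to predict how the value changes between a pilot estimate $\theta_0$ and $\theta$. These points are about $r_n$ apart, and such increments can be learned uniformly to accuracy about $r_nr_N$.

**Lemma 3.2.** For every $b>0$ there is a smooth $g_b:\mathbb R^K\to\mathbb R$ with $|g_b(z)-\max_az_a|\le Cb\log K$ for all $z$, such that every partial derivative of order $j\ge1$ is bounded by $b^{1-j}$.

**Algorithm 1 (Surrogate-Based Estimator).**

1. If $N\le C_0d$ or $n\le C_0\sqrt d$, return $0$.
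2. Play uniformly random actions. Form four disjoint samples: $S_1,S_2$ with $n_1=\lfloor n/4\rfloor$ rounds each, and $S_3,S_4$ with $\lfloor N/4\rfloor$ contexts each. Write $(\phi^{(i)},y^{(i)})$ for the played feature and the reward in round $i$.
3. Let $\hat\Sigma$ be the average of $\Phi^\top\Phi/K$ over $S_3$. Let $\theta_0$ be the projection of $\hat\Sigma^{-1}\frac1{n_1}\sum_{i\in S_1}y^{(i)}\phi^{(i)}$ onto the unit ball.
4. Let $\hat P$ be the empirical law of $S_4$. Define
$$\Delta_Q(v)=F_Q(\theta_0+v)-F_Q(\theta_0),\qquad \mathrm{dist}(Q,Q')=\sup_{\|v\|\le C_1r_n}|\Delta_Q(v)-\Delta_{Q'}(v)|.$$
Choose $Q\in\mathcal Q$ that minimizes $\mathrm{dist}(Q,\hat P)$ to within $1/N$.
5. Set $b=C_2Kd^{1/4}/\sqrt n$ and $G(v)=\mathbb E_Q[g_b(\Phi(\theta_0+v))-g_b(\Phi\theta_0)]$. Index $S_2$ by $1,\dots,n_1$ and put
$$Z_i=\hat\Sigma^{-1}\phi^{(i)}\big(y^{(i)}-\langle\phi^{(i)},\theta_0\rangle\big).$$
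6. Set $\lambda=n_1/2$ and draw $\nu\sim\mathrm{Poisson}(\lambda)$. Return $\hat V=F_{\hat P}(\theta_0)+\hat G$, where
$$\hat G=\sum_{k\ge1}\lambda^{-k}\sum_{1\le i_1<\dots<i_k\le\nu}\nabla^kG(0)[Z_{i_1},\dots,Z_{i_k}].\tag{2}$$

If $\hat\Sigma$ is singular or $\nu>n_1$, the algorithm returns $0$. To make step 4 measurable, we search a fixed countable subfamily whose functions $F_Q$ are dense under locally uniform convergence.

**Theorem 2.** For suitable $C_0,C_1,C_2$, with probability at least $0.9$, Algorithm 1 satisfies
$$|\hat V-V^*|\le C\left(K\log K\cdot q_n+\sqrt{\log K}\cdot r_nr_N\right).$$

The proof is in Appendix B. Solving the bounds of Theorems 1 and 2 for the sample sizes gives the following.

**Corollary 3.3.** Fix $K$ and let $\epsilon\le c/\log(2+d)$. Up to factors logarithmic in $d$, accuracy $\epsilon$ is achievable if and only if
$$n\gtrsim\frac{\sqrt d}{\epsilon^2}\qquad\text{and}\qquad N\gtrsim\frac d{\epsilon^2}\min\Big\{1,\frac dn\Big\}.$$
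With no unlabeled contexts, the sample complexity is $\widetilde\Theta(d/\epsilon+\sqrt d/\epsilon^2)$. The sufficiency statements hold for all $\epsilon\le1$ and need no logarithms.

**Remark 3.4 (Treatment effects).** Let $\Delta$ be the gain in optimal value from enlarging an action set $\mathcal A_1$ to $\mathcal A_1\cup\mathcal A_2$. The test in [LKPMB23] uses an upper bound on $\Delta$. The proof of Theorem 2 is unchanged if actions are drawn only from $\mathcal A_1$, provided $\Sigma$ and $\hat\Sigma$ are averaged over $\mathcal A_1$ and $\Sigma\succeq\rho I$. Two runs therefore estimate $\Delta$ itself at the rate of Theorem 2, without playing any new action.

### 3.3 Known Covariances without Unlabeled Data

At constant accuracy, the factor $\ell$ matters, because it decides whether sublinear estimation is possible. Let $n_{\rm cov}(d,\epsilon)$ be the sample complexity when $N=n$ and the learner knows all first and second moments of $\Phi$.

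**Theorem 3.** For every $K$, every $\epsilon\le c$ and all $d\ge d_0(K,\epsilon)$,
$$d^{\,1-C\epsilon^2}\ \le\ n_{\rm cov}(d,\epsilon)\ \le\ d^{\,1-c\epsilon^2/(K\log K)^2}.$$

The proof is in Appendix C. The lower bound again holds with exactly Gaussian features for each action.

## 4 Efficient Procedures: A Computational Barrier

The plug-in estimate $F_{\hat P}(\theta_0)$ takes polynomial time and has error $O(\sqrt{\log K}\,r_n)$. Algorithm 1 improves on it by searching over sub-Gaussian laws. We show that no efficient method obtains a comparable improvement.

**Assumption 2.** No polynomial-time quantum algorithm approximates the lattice problem GapSVP in dimension $k$ to within a factor $\widetilde O(k)$.

**Theorem 4.** Suppose Assumption 2 holds, and let $\alpha>0$ and $K=2$. No algorithm running in time $\mathrm{poly}(d)$, with any budgets $n\le N\le\mathrm{poly}(d)$, achieves
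$$|\hat V-V^*|\le d^{-\alpha}r_n$$
with probability $2/3$ on every instance for all large $d$.

For example, take $\epsilon=d^{-a}$ with $a>0$, and any $\beta>0$. An efficient estimator cannot succeed with $d^{1-\beta}/\epsilon^2$ rewards, even with polynomially many unlabeled contexts. Algorithm 1 succeeds with $O(\sqrt d/\epsilon^2)$. The proof is in Appendix D.

## 5 Discussion

Estimating $V^*$ faster than learning a policy does not require knowledge of the context distribution. For general sub-Gaussian contexts, however, a polynomial saving requires superpolynomial computation under Assumption 2.

Three questions remain open. Our bounds differ by the factor $\ell$. We have not determined the optimal dependence on $K$. It would also be useful to know which non-Gaussian families allow step 4 of Algorithm 1 to be carried out efficiently.

## Appendix A. Proofs of Results in Section 3.1

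### A.1 The Hard Instances

We may take $K=2$, since further actions can duplicate action 2. Let $Z,Z'$ be independent standard normal variables.

Call a bounded function $p:\mathbb R^2\to[1/2,\infty)$ a *coupling* if $\mathbb Ep(s,Z)=\mathbb Ep(Z,s)=1$ for all $s$. Call $D$ *$m$-flat* if $\mathbb E[D(s,Z)f(Z)]=\mathbb E[D(Z,s)f(Z)]=0$ for all $s$ and all polynomials $f$ of degree at most $m$.

Draw $u$ uniformly from the unit sphere and set $\theta=ru$, where $0<r\le1/4$. Write $z=\Phi u\in\mathbb R^2$. Given a coupling $p$, let $\Phi$ have density $p(z)$ relative to the standard Gaussian law on $\mathbb R^{2\times d}$. Let the noises be independent $\mathcal N(0,1)$. Each $\phi_a$ is then $\mathcal N(0,I_d)$, Assumption 1 holds, and
$$V^*=\tfrac r2\,\mathbb E\big[p(Z,Z')\,|Z-Z'|\big]\tag{3}$$
does not depend on $u$.

We use two standard facts. First, independent uniform unit vectors satisfy
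$$\Pr(|\langle u,u'\rangle|>t)\le2e^{-dt^2/2}.\tag{4}$$
Second, let $\Phi$ be standard Gaussian, and let $f$ be orthogonal to all polynomials of degree at most $m$ in Gaussian $L^2(\mathbb R^2)$. The Hermite expansion gives
$$|\mathbb Ef(\Phi u)f(\Phi u')|\le|\langle u,u'\rangle|^m\,\mathbb Ef(Z,Z')^2.\tag{5}$$

**Lemma A.1.** For each integer $m\ge2$ there is an $m$-flat function $H$, with $H(s,t)=H(t,s)=H(-s,-t)$, such that
$$\|H\|_\infty\le C\sqrt m,\qquad\sup_s\mathbb E|H(s,Z)|\le C,\qquad\mathbb E\big[H(Z,Z')|Z-Z'|\big]\le-c/\sqrt m.$$

*Proof.* Let $\psi_k(s)=(2^kk!\sqrt\pi)^{-1/2}(-1)^ke^{s^2/2}\frac{d^k}{ds^k}e^{-s^2}$ be the Hermite functions. They are orthonormal in $L^2(ds)$, have parity $(-1)^k$, and satisfy
$$-\psi_k''+s^2\psi_k=(2k+1)\psi_k,\qquad s\psi_k=\sqrt{\tfrac{k+1}2}\,\psi_{k+1}+\sqrt{\tfrac k2}\,\psi_{k-1}.$$
Put $c_k=(1-|k-2m|/m)_+$ and $H(s,t)=\sum_kc_k\psi_k(s)\psi_k(t)$. The symmetries are immediate. With $\varphi$ the normal density, $\psi_k\varphi$ is a multiple of the $k$th derivative of $e^{-s^2}$. Since $c_k=0$ for $k\le m$, integration by parts shows that $H$ is $m$-flat.

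*Supremum.* Any $f$ in the span of $\psi_0,\dots,\psi_{3m}$ satisfies $f(s)^2\le\|f\|_2\|f'\|_2\le\sqrt{6m+1}\,\|f\|_2^2$. Taking $f=\sum_{k\le3m}\psi_k(s)\psi_k$ gives
$$\sum_{k\le3m}\psi_k(s)^2\le\sqrt{6m+1}.\tag{6}$$
Cauchy–Schwarz now bounds $\|H\|_\infty$.

*Integral.* The recurrence gives
$$(s-t)H(s,t)=\sum_k\sqrt{\tfrac{k+1}2}\,(c_k-c_{k+1})\big(\psi_{k+1}(s)\psi_k(t)-\psi_k(s)\psi_{k+1}(t)\big).$$
These coefficients are $O(m^{-1/2})$ and vanish for $k\ge3m$. Orthonormality and (6) yield
$$\int\big(1+m(s-t)^2\big)H(s,t)^2\,dt\le C\sqrt m.$$
Since $\int(1+m(s-t)^2)^{-1}dt=\pi/\sqrt m$, Cauchy–Schwarz gives $\int|H(s,t)|\,dt\le C$.

*Gap.* Let $\Psi_k(x)=\int_{-\infty}^x\psi_k\varphi$. For $k\ge1$, the measure $\psi_k\varphi$ has total mass zero. Using $|s-t|=\int(1_{s\le x}-1_{t\le x})^2dx$, we get
$$\mathbb E\big[H(Z,Z')|Z-Z'|\big]=-2\sum_kc_k\int\Psi_k^2.$$
By Plancherel's identity, for absolute constants $a_1,a_2>0$,
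$$\int\Psi_k^2=\frac{a_1}{2^kk!}\int\xi^{2k-2}e^{-\xi^2/2}d\xi=\frac{a_2}{2k-1}\binom{2k}k4^{-k}\ge ck^{-3/2}.$$
The weights $c_k$ sum to $m$ and are supported on $k<3m$, which proves the last bound. ∎

### A.2 Limiting What the Rewards Reveal

A *full round* consists of $\Phi$ and both rewards. As reference measure, we take all of these variables to be independent standard Gaussians.

**Lemma A.2.** Let $W$ consist of at most $n$ full rounds, independent given $u$, each generated from some coupling with $\|p-1\|_\infty\le h$. Let $u,u'$ be independent draws from the posterior given $W$, and put $R=\langle u,u'\rangle$. Suppose
$$J\ge n\big(8h^2+32(1+h)^2r^2\big),\qquad t_0=2\sqrt{J/d}.$$
Then, averaging over $W$, $\Pr(|R|>t)\le2e^{-dt^2/4}$ for all $t\ge t_0$. In particular, $\mathbb E|R|^m\le t_0^m+2e^{-J}$.

*Proof.* One round has likelihood $l_u=p(z)\exp(r\langle y,z\rangle-r^2\|z\|^2/2)$. For another unit vector $v$, put $z'=\Phi v$. Integrating out $y$ gives
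$$\mathbb E_{\rm ref}\frac{l_u^2}{l_v}=\mathbb E_{\rm ref}\Big[\frac{p(z)^2}{p(z')}e^{r^2\|z-z'\|^2}\Big].$$
We have
$$\mathbb E_{\rm ref}\frac{p(z)^2}{p(z')}=1+\mathbb E_{\rm ref}\frac{(p(z)-p(z'))^2}{p(z')}\le1+8h^2.$$
Also $p(z)^2/p(z')\le2(1+h)^2$ and $\mathbb E_{\rm ref}e^{r^2\|z-z'\|^2}\le(1-8r^2)^{-1}\le1+16r^2$. Hence $\mathbb E_{\rm ref}[l_u^2/l_v]\le1+8h^2+32(1+h)^2r^2$. The likelihood $L_u$ of $W$ therefore satisfies $\mathbb E_{\rm ref}[L_u^2/L_v]\le e^J$.

Relative to two independent uniform vectors, the pair $(u,u')$ has density
$$\mathbb E_{\rm ref}\frac{L_uL_{u'}}{\mathbb E_vL_v}\le\mathbb E_v\,\mathbb E_{\rm ref}\frac{L_uL_{u'}}{L_v}\le e^J,$$
by Jensen and Cauchy–Schwarz. Now apply (4). ∎

**Lemma A.3.** Let $p_0,p_1$ be couplings with $\|p_i-1\|_\infty\le h$, such that $D=p_1-p_0$ is $m$-flat. Take $J,t_0$ as in Lemma A.2. For any adaptive learner playing $n$ rounds, the two transcript laws, averaged over $u$, have total variation distance at most
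$$n\|D\|_\infty\sqrt{2(t_0^m+2e^{-J})}.$$

*Proof.* Fix the learner's internal randomness. We switch the rounds from $p_1$ to $p_0$ one at a time. When switching round $i$, let $W$ be all the other full rounds, including later ones.

Given $W$, the indicator of any transcript event has the form $f_1(\Phi,y_1)+f_2(\Phi,y_2)$ in the variables of round $i$. Here $f_a\in[0,1]$ includes the indicator that action $a$ is played.

Given $u$, the two likelihoods of $(\Phi,y_a)$ differ by
$$\chi_u^a=D(z)\exp(ry_az_a-r^2z_a^2/2),$$
which has mean zero under the reference measure. So the probability of the event changes by at most
$$\frac12\sum_{a=1}^2\mathbb E_W\big\|\mathbb E[\chi_u^a\mid W]\big\|_{L^1({\rm ref})}\le\frac12\sum_{a=1}^2\Big(\mathbb E\langle\chi_u^a,\chi_{u'}^a\rangle_{\rm ref}\Big)^{1/2},$$
where $u,u'$ are independent posterior draws given $W$.

For fixed $y_a$, the function $\chi_u^a$ is orthogonal to every polynomial in $z$ of degree at most $m$. To see this, first integrate over the coordinate of the other action and use flatness. By (5),
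$$\langle\chi_u^a,\chi_{u'}^a\rangle_{\rm ref}\le|R|^m\|D\|_\infty^2\,\mathbb Ee^{r^2Z^2}\le2|R|^m\|D\|_\infty^2.$$
Apply Lemma A.2 and sum over the $n$ switches. ∎

### A.3 Proof of Theorem 1

Suppose two priors each have a constant value $V^*$, and their transcript laws are at total variation distance less than $1/3$. Then $\mathcal E$ is at least half the difference of the values. We apply this to each term.

**The term $q_n$.** Use standard Gaussian contexts, so unlabeled contexts and moments carry no information. Compare $\theta=0$ with noise variance $1$ against $\theta=ru$ with noise variance $1-r^2$, where $r^2=c\,q_n^2$. The values differ by $r/\sqrt\pi$. By Mehler's formula, the $n$ full rounds satisfy
$$1+\chi^2=\mathbb E\big(1-r^2\langle u,u'\rangle\big)^{-2n}\le\mathbb E\exp\big(4c\sqrt d\,|\langle u,u'\rangle|\big),$$
with $u,u'$ independent and uniform. By (4), this is at most $1.1$ for small $c$.

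**The product term.** If $n<\sqrt d$, or $N>d^{3/2}$, or $d$ is bounded, then $r_nr_N\le Cq_n$ and we are done. So assume that $\sqrt d\le n\le N\le d^{3/2}$ and $d$ is large. Set
$$m=\max\{\lceil8\ell\rceil,k_0\},\qquad r=\frac{r_n}{100},\qquad h=\frac{r_N}{100},\qquad D=\frac{hH}{\|H\|_\infty}.$$
Compare $p_0=1$ with $p_1=1+D$. By flatness, all moments of $\Phi$ up to order $m$ equal the Gaussian ones, for every $u$. By (3) and Lemma A.1, the values differ by at least $c\,r_nr_N/m$.

Lemma A.2 applies with $J=\min\{n,d\}/16\ge\sqrt d/16$. Then $t_0^2=r_n^2/4\le(2+d/n)^{-1}$, and so $t_0^m\le d^{-4}$.

Start from $p_1$ and replace the unlabeled contexts by standard Gaussian ones. Condition on the $n$ full rounds $W$. By (5) and $Nh^2\le d/8$, the conditional $\chi^2$-divergence satisfies
$$1+\mathbb E_W\chi^2=\mathbb E\big(1+\mathbb E_{\rm ref}[D(\Phi u)D(\Phi u')]\big)^{N-n}\le\mathbb Ee^{d|R|^m/8}\le e^{dt_0^m/8}+4e^{-J/2}.$$
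The last step splits at $|R|=t_0$, uses $|R|^m\le R^2$, and integrates the tail bound of Lemma A.2. This replacement therefore costs $o(1)$ in total variation.

The unlabeled contexts are now independent of $u$, so we may treat them as the learner's internal randomness. By Lemma A.3, switching the labeled rounds to $p_0$ costs at most $d^{3/2}\sqrt{2(d^{-4}+2e^{-J})}=o(1)$. Both bounds are uniform in $n$, $N$ and $k_0$. ∎

### A.4 Proof of Proposition 3.1

Take $p=1$, $r=r_n/100$ and $J=d/100$ in Lemma A.2, so that $t_0=1/5$. Any policy has value $r\langle u,w\rangle$, where $w$ is the mean of its played feature. By rotational symmetry, $\|w\|\le V^*/r$. So the learned policy has value at most $V^*|\langle u,\hat w\rangle|$ for a data-dependent unit vector $\hat w$. Moreover,
$$\mathbb E\langle u,\hat w\rangle^2\le\mathbb E\big\|\mathbb E[uu^\top\mid W]\big\|_F\le(\mathbb ER^2)^{1/2}\le1/5+o(1).$$
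By Markov's inequality, the value is at least $\frac23V^*$ with probability at most $0.45+o(1)$. Finally, $V^*=r/\sqrt\pi$. ∎

## Appendix B. Proofs of Results in Section 3.2

### B.1 Proof of Lemma 3.2

Let $k=\lceil\log_2K\rceil+1$, and let $\xi_1,\dots,\xi_K$ be independent with density proportional to $(\sin s/s)^{2k}$. Define
$$g_b(z)=\mathbb E\max_a(z_a+2kb\,\xi_a).$$
The normalizing integral is at least $c/\sqrt k$, so
$$\mathbb E\max_a|\xi_a|\le2+CK\sqrt k\int_2^\infty s^{1-2k}ds\le C.$$
This proves the approximation bound.

The density of $2kb\,\xi$ has Fourier support in $[-1/b,1/b]^K$. Each first partial derivative of $g_b$ is the convolution of an indicator with this density. It is therefore bounded by $1$ and has spectrum in the same cube. Bernstein's inequality states that $\|f'\|_\infty\le b^{-1}\|f\|_\infty$ for bounded $f$ with spectrum in $[-1/b,1/b]$. Applying it one coordinate at a time bounds the higher derivatives. ∎

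### B.2 Unbiased Estimation

**Lemma B.1.** For $Q\in\mathcal Q$, any $w\in L^2(Q)$ and any actions $a_1,\dots,a_j$,
$$\big\|\mathbb E_Q[w\,\phi_{a_1}\otimes\dots\otimes\phi_{a_j}]\big\|_F^2\le\|w\|_{L^2}^2\;j!\,(C\sqrt d)^j.$$

*Proof.* With primes denoting an independent copy, the left side is $\mathbb E[ww'\prod_i\langle\phi_{a_i},\phi'_{a_i}\rangle]$. Conditioning on $\phi_a'$ and then using Minkowski's inequality,
$$\|\langle\phi_a,\phi_a'\rangle\|_{L^{2j}}\le\tau\sqrt{2j}\,\big\|\,\|\phi_a'\|\,\big\|_{L^{2j}}\le2j\tau^2\sqrt d.$$
Hölder's inequality and $j^j\le e^jj!$ finish the proof. ∎

**Lemma B.2.** Let $G$ be smooth, with $G(0)=0$ and $\|\nabla^jG(v)\|_F^2\le b^2j!B^j$ for all $v$ and $j\ge1$. Let $Z_1,Z_2,\dots$ be i.i.d. with mean $\delta$ and $M=\mathbb EZ_1Z_1^\top$. If $\lambda\ge4B\|M\|$, then the estimator (2) has mean $G(\delta)$ and variance at most $b^2$.

*Proof.* Write $T_k=\nabla^kG(0)$. The derivative bound implies that $G$ and all its derivatives equal their Taylor series everywhere. Since $\mathbb E\binom\nu k=\lambda^k/k!$,
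$$\mathbb E\hat G=\sum_kT_k[\delta^{\otimes k}]/k!=G(\delta).$$

Expand $\hat G^2$ over pairs of index sets. The expected number of pairs with $j$ shared indices, and with $k$ and $l$ unshared indices respectively, is $\lambda^{j+k+l}/(j!\,k!\,l!)$. Hence
$$\mathbb E\hat G^2=\sum_{j,k,l\ge0}\frac{\big\langle T_{j+k}[\delta^{\otimes k}],\,M^{\otimes j}\,T_{j+l}[\delta^{\otimes l}]\big\rangle}{\lambda^j\,j!\,k!\,l!}=\sum_{j\ge0}\frac{\langle\nabla^jG(\delta),M^{\otimes j}\nabla^jG(\delta)\rangle}{\lambda^jj!}.$$
The term $j=0$ is $G(\delta)^2$. The remaining terms sum to at most $b^2\sum_{j\ge1}4^{-j}\le b^2$.

It remains to justify exchanging sums and expectations. We have $\mathbb E\,T_k[Z_1,\dots,Z_k]^2\le\|M\|^k\|T_k\|_F^2$ and $(j+k)!\le2^{j+k}j!\,k!$. By Cauchy–Schwarz, the expected absolute values in the expansion of $\hat G^2$ sum to at most
$$b^2\sum_{j,k,l}\Big(\frac{2B\|M\|}\lambda\Big)^j\frac{(2B\|M\|)^{(k+l)/2}}{\sqrt{k!\,l!}}<\infty.\qquad∎$$

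### B.3 Proof of Theorem 2

By (1), $|V^*|\le C\sqrt{\log K}$. This is within the claimed bound whenever step 1 returns $0$. So assume $N>C_0d$ and $n>C_0\sqrt d$, with $C_0$ large. We use six events, each with failure probability at most $0.01$.

**Pilot.** Apply the sub-Gaussian covariance bound [Ver12, Remark 5.40] to each action and average. This gives $\mathbb E\|\hat\Sigma-\Sigma\|\le Cr_N$. Our first event is $\|\hat\Sigma-\Sigma\|\le Cr_N\le\rho/2$.

The average of $y^{(i)}\phi^{(i)}$ over $S_1$ has mean $\Sigma\theta$ and mean squared error at most $Cd/n$. Together with the projection, this gives $\|\theta_0-\theta\|\le Cr_n$ on a second event.

Condition on $S_1$ and $S_3$, with both events holding. The $Z_i$ are i.i.d. with mean $\delta=\hat\Sigma^{-1}\Sigma(\theta-\theta_0)$. By Cauchy–Schwarz and Assumption 1, $\|\mathbb EZ_iZ_i^\top\|\le C$. For large enough $C_1$,
$$\|\delta\|\le C_1r_n,\qquad\|\theta_0+\delta-\theta\|=\|\hat\Sigma^{-1}(\Sigma-\hat\Sigma)(\theta-\theta_0)\|\le Cr_nr_N.\tag{7}$$

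**Surrogate.** The centered process $v\mapsto\Delta_{\hat P}(v)-\Delta_P(v)$ vanishes at $0$. By (1), its increments have $\psi_2$-norm at most $C\sqrt{\log K/N}\,\|v-v'\|$. Dudley's inequality on the ball of radius $C_1r_n$ gives
$$\mathbb E\,\mathrm{dist}(\hat P,P)\le C\sqrt{\log K}\,r_nr_N.$$
Since $P\in\mathcal Q$, on a third event
$$\mathrm{dist}(Q,P)\le2\,\mathrm{dist}(\hat P,P)+1/N\le C\sqrt{\log K}\,r_nr_N.\tag{8}$$
On a fourth event, $|F_{\hat P}(\theta_0)-F_P(\theta_0)|\le C\sqrt{\log K/N}$ by Chebyshev's inequality.

**Debiasing.** Condition also on $S_4$, which fixes $Q$ and $G$. The tensor $\nabla^jG(v)$ is a sum of $K^j$ tensors of the form in Lemma B.1, each with $|w|\le b^{1-j}$. So $G$ satisfies the derivative bound of Lemma B.2 with $B=CK^2\sqrt d/b^2$. For large $C_2$, we have $\lambda\ge4B\|M\|$.

For the analysis, extend the $Z_i$ to an infinite i.i.d. sequence. The last two events are $\nu\le n_1$ and $|\hat G-G(\delta)|\le10b$. By Lemma 3.2, they give $|\hat G-\Delta_Q(\delta)|\le Cb\log K$.

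**Final bound.** Decompose the error as
$$\hat V-V^*=\big[F_{\hat P}(\theta_0)-F_P(\theta_0)\big]+\big[\hat G-\Delta_Q(\delta)\big]+\big[\Delta_Q(\delta)-\Delta_P(\delta)\big]+\big[F_P(\theta_0+\delta)-F_P(\theta)\big].$$
The first two terms are at most $CK\log K\cdot q_n$ in absolute value. The last two are at most $C\sqrt{\log K}\,r_nr_N$, by (7), (8) and the Lipschitz bound on $F_P$. ∎

## Appendix C. Proof of Theorem 3

**Lower bound.** Take $H$ from Lemma A.1 with $m\ge10$. Put
$$A(s,t)=\kappa\big(|H(s,t)|+|H(s,-t)|\big),$$
where the constant $\kappa>0$ is small enough that $\mathbb EA(s,Z)\le1/4$ for all $s$ and $m$. The function $A$ is symmetric and even in each variable. Let $w(s)=\frac12-\mathbb EA(s,Z)\in[\frac14,\frac12]$, and define
$$p_0(s,t)=\frac12+A(s,t)+\frac{w(s)w(t)}{\mathbb Ew(Z)},\qquad p_1=p_0+\kappa H.$$
Both are couplings bounded by $C\sqrt m$. Under both, $\mathbb Ez_1z_2=0$, by evenness of $p_0$ and flatness of $H$. So $\Phi$ has mean zero and identity covariance for every $u$.

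Take $r=1/4$. By (3), the two values differ by at least $c/\sqrt m$. Let $n=\lfloor d^{1-5/m}\rfloor$, and apply Lemma A.3 with $J=Cmn$. For fixed $m$, the total variation distance is
$$O\big(n(n/d)^{m/4}+ne^{-J/2}\big)=O(d^{-1/4}).$$
Choosing $m=\lfloor c/\epsilon^2\rfloor$ with $c$ small makes the value gap exceed $2\epsilon$. This proves the lower bound.

**Upper bound.** Let $b=c\epsilon/\log K$ and $m=\lceil(eK\tau/b)^2\rceil$. Let $f$ be the Taylor polynomial of $g_b$ at $0$ of degree $m$. By Lemma 3.2,
$$\mathbb E|g_b(\Phi\theta)-f(\Phi\theta)|\le\frac{\mathbb E\|\Phi\theta\|_1^{m+1}}{b^m(m+1)!}\le b\Big(\frac{eK\tau}{b\sqrt{m+1}}\Big)^{m+1}\le b.$$
Thus $|\mathbb Ef(\Phi\theta)-V^*|\le\epsilon/2$. The polynomial $f$ does not depend on $d$. So it suffices to estimate each moment $\mathbb E\prod_{i\le k}\langle\phi_{a_i},\theta\rangle$, for $k\le m$, consistently as $d\to\infty$. Implied constants below may depend on $K$ and $\epsilon$.

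Play $n=\lfloor d^{1-1/(2m)}\rfloor$ uniformly random actions, and split the rounds into $m+1$ batches of nearly equal size. For $i\le m$, let $\hat\theta_i$ be the average of $\Sigma^{-1}y\phi$ over batch $i$. These vectors are independent, with mean $\theta$ and covariance of operator norm $O(1/n)$. Estimate the moment by averaging $\prod_{i\le k}\langle\phi_{a_i},\hat\theta_i\rangle$ over the contexts of the last batch.

Given the $\hat\theta_i$, Hölder's inequality bounds the variance of this average by $O(n^{-1}\prod_i\|\hat\theta_i\|^2)$. The expectation of this bound is $O(n^{-1}(d/n)^m)=O(\sqrt d/n)$.

In the conditional mean, expand each $\hat\theta_i$ as $\theta$ plus an error. The term with no error is the target moment. By Lemma B.1, a term with $j\ge1$ errors has second moment $O((\sqrt d/n)^j)$. Since $m\ge2$, we have $\sqrt d/n\to0$, and consistency follows. ∎

## Appendix D. Proof of Theorem 4

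We use the following case of the main theorem of [BRST21]. Put $\omega=6\sqrt k$, and consider samples $(x,t)$ with $x\sim\mathcal N(0,I_k)$.

- In the *planted* case, $t=\omega\langle x,w\rangle+\mathcal N(0,1)\bmod2\pi$, where $w$ is a uniform unit vector shared by all samples.
- In the *null* case, $t$ is uniform and independent of $x$.

Under Assumption 2, no $\mathrm{poly}(k)$-time algorithm distinguishes these cases with constant advantage. In their normalization, the parameters are $\gamma=\omega/\sqrt{2\pi}\ge2\sqrt k$ and $\beta=1/\sqrt{2\pi}$. As is usual for this problem, we describe the reduction with real-valued samples.

Suppose an estimator as in Theorem 4 exists. We may assume $\alpha\le1$. Take $d=k^{\lceil3/\alpha\rceil}$, so that $d^{-1/2}$ and $d^{-\alpha}$ are both $o(1/k)$. We build a distinguisher.

**Step 1: a Gaussian secret.** Pad $x$ to dimension $d$ with independent Gaussians, and apply a common uniformly random rotation. Now $w$ is uniform on the unit sphere of $\mathbb R^d$.

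Put $\bar\omega^2=\omega^2-\frac12$ and draw $\varrho^2\sim\bar\omega^2\chi_d^2/d$. With probability $1-o(1)$, $\varrho^2\in[\omega^2-1,\omega^2]$. Replace each $x$ by
$$(\varrho/\omega)\,x+\mathcal N\big(0,(1-\varrho^2/\omega^2)I\big),$$
and add $\mathcal N(0,1-\omega^2+\varrho^2)$ to each $t$. Null samples remain null. Planted samples become
$$x\sim\mathcal N(0,I_d),\qquad t=\langle x,s\rangle+\mathcal N(0,2)\bmod2\pi,$$
with noise independent of $x$ and secret $s=\varrho w\sim\mathcal N(0,\bar\omega^2I/d)$. In the null case, let $s$ be an unobserved independent vector with this law.

**Step 2: the contexts.** Let $v=1/(C_3(n+d))$ for a large constant $C_3$, and define $\mu>0$ by $\mu^2\bar\omega^2/d=v/2$. Draw $\tilde\theta\sim\mathcal N(0,2vI)$, and define
$$\theta=\tfrac12\tilde\theta+\mu s,\qquad\xi=\tfrac12\tilde\theta-\mu s.$$
Then $\theta$ and $\xi$ are independent $\mathcal N(0,vI)$ vectors. The distinguisher knows their sum $\tilde\theta$.

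Accept each sample with probability $\frac12\big(1+\cos(t+\langle x,\tilde\theta\rangle/(2\mu))\big)$. The acceptance rate is at least $1/2$. In the null case, the accepted vectors $x$ are standard Gaussian. In the planted case, given $(\theta,\xi)$, they are i.i.d. with density proportional to
$$1+e^{-1}\cos(\langle x,\theta\rangle/\mu)$$
relative to the Gaussian law. This law does not depend on $\xi$, and its normalized density lies in $[1/3,2]$.

Use $N$ accepted vectors as contexts, with $\phi_1=x$ and $\phi_2=-x$. The feature conditions of Assumption 1 hold, and $\|\theta\|\le1$ with probability $1-o(1)$.

**Step 3: the rewards.** Let $X\in\mathbb R^{n\times d}$ contain the $n$ labeled contexts. By [Ver12, Remark 5.40], $v\|X\|^2\le1$ with probability $1-o(1)$. On this event, draw $\zeta\sim\mathcal N(0,I_n-vXX^\top)$ and set
$$y=X\tilde\theta+\zeta=X\theta+(X\xi+\zeta).$$
Given $\theta$ and all the contexts, $X\xi+\zeta\sim\mathcal N(0,I_n)$. In round $i$, answer action 1 with $y_i$ and action 2 with $-y_i$. Up to total variation $o(1)$, this simulates a valid random instance with parameter $\theta$, for any adaptive learner.

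**Step 4: the values.** In the null case, $V^*=\sqrt{2/\pi}\,\|\theta\|$. In the planted case, put $\Omega=\|\theta\|/\mu$, so that $\Omega^2=(72+o_P(1))k$. Two integrations by parts give
$$\mathbb E[|Z|\cos\Omega Z]=-(1+o(1))\sqrt{2/\pi}\;\Omega^{-2}\qquad\text{as }\Omega\to\infty.$$
The normalizing constant of the density is $1+e^{-1-\Omega^2/2}$. Therefore
$$V^*=\sqrt{2/\pi}\,\|\theta\|\Big(1-\frac{1+o_P(1)}{72ek}\Big).$$

In both cases $\|\theta\|=\sqrt{vd}\,(1+O_P(d^{-1/2}))$, and $\sqrt{vd}\ge c\,r_n$. So the fluctuation of $\|\theta\|$ and the estimator's error $d^{-\alpha}r_n$ are both negligible compared with $\sqrt{vd}/k$. Comparing $\hat V$ with
$$\sqrt{2vd/\pi}\,\Big(1-\frac1{144ek}\Big)$$
identifies each case with probability at least $2/3-o(1)$, in time $\mathrm{poly}(k)$. This contradicts Assumption 2. ∎
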